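# A Tight log² n Barrier for Exact Inference in Graphs from Fixed Johnson and Kneser Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering binary node labels from one noisy measurement per edge is a basic model of inference in graphs. Bello, Ke and Honorio explained the advantage of the degree-4 sum-of-squares (SoS) relaxation in this model through dual weights on the Johnson and Kneser graphs. The weights improve the connectivity of the expected instance, and concentration then controls the noise. We determine how far this approach can be taken. At a constant noise rate, maximum likelihood succeeds on every $n$-node graph of edge connectivity $C\log n$. We construct graphs of edge connectivity $c\log^2 n$ on which the relaxation is exact with high probability, yet any weights chosen before seeing the noise certify this with probability at most $\exp(-n^{1-\delta})$. The bound persists up to level $n^{1-\delta}$ of the hierarchy. It is also tight: on every graph of edge connectivity $C\log^2 n$, one fixed choice of Johnson and Kneser weights works with high probability. The two bounds match in their dependence on the noise rate. Our analysis also yields a spectral form of Karger's sampling theorem.

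## 1 Introduction

Many prediction tasks ask for node labels when only noisy comparisons of neighboring nodes are available. In the model of Globerson et al. (2015), each edge of a known graph reports whether its endpoints agree, and each report is wrong with probability $p$. Maximum likelihood is NP-hard in general, so it is usually relaxed to a semidefinite program (SDP). Abbe et al. (2014) and Bello and Honorio (2019) proved that the SDP is exact under expansion assumptions. Expansion is not needed statistically. By the cut counting bound of Karger (1999), maximum likelihood succeeds at constant noise once every cut has $C\log n$ edges; see Chen et al. (2016) for finer cut conditions.

Bello, Ke and Honorio (2021), henceforth BKH, studied a degree-4 relaxation indexed by pairs of nodes. Its dual variables are edge weights of the Johnson and Kneser graphs. Their analysis fixes these weights, bounds the algebraic connectivity of the expected dual matrix by a signed Cheeger inequality, and applies the Weyl and Bernstein inequalities. Each estimate could be sharpened. We ask what the best argument with fixed weights could prove.

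The closest earlier work is by Anari and Oveis Gharan (2015), who reduce effective resistances by passing to a matrix that the graph dominates on every cut. They succeed for a well-connected subset of the edges. They also exhibit a path with dyadic chords, of logarithmic connectivity, on which this cannot be done for all edges. Our hard instance is a thickened version of their graph, and testing it with orthonormal combinations of cuts follows their dual argument. The second logarithm, the extension to high levels and the matching upper bound are new here. The upper bound must handle every edge, since any edge may be corrupted. For the same reason, sparsification by importance sampling (Spielman and Srivastava, 2011; Basu et al., 2026) does not apply.

**Contributions.** Let $I=-\log(4p(1-p))$. We show that fixed Johnson and Kneser weights require edge connectivity $\Theta(\log^2 n/I)$ in the worst case, whereas $O(\log n/I)$ suffices for maximum likelihood. The lower bound holds up to level $n^{1-\delta}$, and even when the weights may be picked from a list of size $\exp(n^{1-\delta}/2)$ after the noise is seen. The upper bound holds at level 2 and assumes no expansion.

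The lower bound concerns a class of certificates. We prove that the relaxation itself is exact on our hard instances, so its success there cannot be explained by any fixed reweighting.

## 2 Preliminaries

Input graphs are simple and have node set $[n]$, with $n\ge4$. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. A *weighting* $w$ assigns a real number to each pair of nodes, and
$$w(f)=\sum_{i<j}w_{ij}(f_i-f_j)^2\qquad(f\in\mathbb R^n).$$
A graph or multigraph is identified with its weighting.

**Problem definition.** Given $G=([n],E)$ and labels $y^*\in\{\pm1\}^n$, we observe $X_{ij}=y^*_iy^*_j$ on each edge, flipped independently with probability $p\in(0,1/2)$. On non-edges $X_{ij}=0$. All programs below are equivariant under sign changes, so we take $y^*=\mathbf 1$. Put
$$\varepsilon=1-2p,\qquad I=-\log(1-\varepsilon^2),\qquad \theta=\tfrac12\log\tfrac{1-p}{p}.$$
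We have $I\le\log(1/p)$. The series $I=\sum_{j\ge1}\varepsilon^{2j}/j$ and $\theta\varepsilon=\sum_{j\ge1}\varepsilon^{2j}/(2j-1)$ also give
$$\varepsilon^2\le I,\qquad I/2\le\theta\varepsilon\le I.\tag{1}$$

### 2.1 The Level-$k$ Relaxation

**Definition 1 (Level-$k$ vector and Laplacian).** For $y\in\{\pm1\}^n$, the vector $y^{(k)}$ has entries $\prod_{i\in S}y_i$, indexed by the $k$-subsets $S$ of $[n]$. For a weighting $w$, define the symmetric matrix $L_k(w)$ by
$$v^\top L_k(w)v=\sum_{i<j}w_{ij}\,\mathbb E_R\big(v_{R\cup\{i\}}-v_{R\cup\{j\}}\big)^2,$$
where $R$ is a uniform $(k-1)$-subset of $[n]\setminus\{i,j\}$.

Since $y^{(k)\top}L_k(w)y^{(k)}=w(y)$, the following program relaxes maximum likelihood:
$$\min\ \langle L_k(X),Y\rangle\quad\text{subject to}\quad Y\succeq0,\quad Y_{S,S}=1,\quad Y_{S,T}\text{ depends only on }S\oplus T.\tag{2}$$
Here $\oplus$ is symmetric difference. The program is *exact* if $\mathbf 1\mathbf 1^\top$ is its only optimizer. Level 1 is the SDP, and level 2 is the program of BKH.

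**Remark 1.** The usual degree-4 SoS relaxation contains the level-2 constraints, so it is exact whenever level 2 is. BKH state that the two are equivalent. We avoid the converse direction, which fails for $n=3$: level 2 then allows all off-diagonal entries to equal $-1/2$, violating a triangle inequality.

### 2.2 The Dual Certificate

**Definition 2 (Admissible weights).** Weights $W_{S,T}$ on unordered pairs of distinct $k$-sets are *admissible* if they sum to zero over each class of pairs with a common symmetric difference. We also call their Laplacian $B$ admissible.

For $k=2$ these are the Johnson and Kneser weights of BKH. By linear independence of multilinear monomials, a symmetric matrix $B$ is admissible if and only if
$$B\mathbf 1=0\quad\text{and}\quad y^{(k)\top}By^{(k)}=0\ \text{ for all }y\in\{\pm1\}^n.\tag{3}$$

We say that $B$ *certifies* $X$ if $\Lambda=L_k(X)+B$ is positive semidefinite with kernel spanned by $\mathbf 1$. Then (2) is exact, because $\langle B,Y\rangle=0$ for every feasible $Y$. The matrix $B$ is *fixed* if it does not depend on the noise. It may depend arbitrarily on $G$, $p$ and the true labels.

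## 3 On the Limits of Fixed Johnson and Kneser Weights

This section states our results. The proofs are in Appendix A.

### 3.1 The Lower Bound

**Theorem 1.** Fix $\delta\in(0,1)$, put $c=\delta^2/4000$, and let $n$ be large in terms of $\delta$. Suppose that $n^{-c}\le p\le\frac12-n^{-c}$ and that $\kappa$ is an integer with
$$1\le\kappa\le c\,\frac{\log^2n}{I}.$$
There is a $\kappa$-edge-connected graph on $n$ nodes with the following property. For every $1\le k\le n^{1-\delta}$ and every fixed symmetric $B$ with $y^{(k)\top}By^{(k)}\le0$ for all $y\in\{\pm1\}^n$,
$$\mathbb P\big[L_k(X)+B\succeq0\big]\le\exp(-n^{1-\delta}).$$

The hypothesis on $B$ is weaker than (3). It permits any valid inequality, whether or not it has a short proof. By a union bound, a fixed list of $\exp(n^{1-\delta}/2)$ such matrices is also unlikely to contain a certificate. The relaxation nevertheless succeeds.

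**Proposition 1.** If also $\kappa\ge8\log n/I$, then level 2 is exact on the graph of Theorem 1 with probability at least $1-2/n$.

### 3.2 A Matching Construction at Level 2

**Theorem 2.** Let $G$ be $\kappa$-edge-connected, where
$$\kappa\ge C\log n\Big(1+\frac{\log n}{I}\Big).$$
Then some fixed admissible level-2 matrix certifies $X$ with probability at least $1-n^{-2}$.

In the range of Theorem 1, the connectivity that guarantees a fixed certificate is therefore $\Theta(\log^2n/I)$. Raising the level from 2 to $n^{1-\delta}$ gains at most a constant factor.

The gap is polynomial when measured in the noise rate. At connectivity $A\log n$, for a large constant $A$, maximum likelihood tolerates constant noise. Fixed weights can already fail at $p=n^{-c/A}$.

### 3.3 Connections to Flows and a Spectral Sampling Bound

A nonnegative weighting $D$ is *routable in $G$ with congestion $\gamma$* if $D_{ij}$ units of flow can be sent between all pairs $i,j$ simultaneously, with total load at most $\gamma$ on each edge. Johnson and Kneser weights allow us to replace $G$ by any such weighting.

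**Proposition 2.** If $D$ is routable in $G$ with congestion $\gamma$, then $Q+\frac1{2\gamma}L_2(D)-L_2(G)$ is admissible for some $Q\succeq0$.

The next statement transfers inequalities on $\mathbb R^n$ to level 2. Its proof uses harmonic extension, as in the network reduction of Caputo et al. (2010).

**Proposition 3.** Let $D$ be nonnegative and connected, and let $v$ be indexed by pairs. There are vectors $f^1,\dots,f^n\in\mathbb R^n$ with $f^z_i=v_{\{z,i\}}$ for $i\ne z$ such that
$$\sum_zD(f^z)\le2(n-2)\,v^\top L_2(D)v.$$

It remains to choose $D$.

**Theorem 3.** Let $G$ be $\kappa$-edge-connected, with $\kappa\ge\lceil\log_2n\rceil$. There is a connected nonnegative weighting $D$, routable in $G$ with congestion 91, with the following properties.

(a) Let $(\xi_e)_{e\in E}$ be independent and centered, each supported in an interval of length 2. With probability at least $1-n^{-3}$,
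$$|\xi(f)|\le C\,\frac{\log n}{\sqrt\kappa}\,D(f)\qquad\text{for all }f\in\mathbb R^n.$$

(b) For each $\eta>0$ there is $c_\eta>0$, depending only on $\eta$, for which the following holds. Let $G_p$ keep each edge independently with probability $p\le c_\eta$. With probability at least $1-n^2p^{c_\eta\kappa/\log n}$, we have $G_p(f)\le\eta D(f)$ for all $f$.

For $f\in\{\pm1\}^n$, Karger's theorem gives relative error $O(\sqrt{\log n/\kappa})$. Part (a) covers all real vectors after one fixed rerouting, at the price of a factor $\sqrt{\log n}$. Appendix B shows that this price is necessary.

## 4 Example

We now describe the graph of Theorem 1. Set
$$q=\lceil n^{\delta/10}\rceil,\quad h=\Big\lfloor\frac{\delta}{10}\log_2n\Big\rfloor,\quad m=\Big\lfloor\frac{\delta\log n}{24I}\Big\rfloor,\quad M=\Big\lfloor\frac{n/q-1}{2^h}\Big\rfloor,\quad N=M2^h.$$
For large $n$,
$$\max(\kappa,m)\le n^{2c+o(1)}<q,\qquad \varepsilon m\ge10,\qquad \kappa<0.15\,mh.\tag{4}$$
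The first bound uses $I\ge\varepsilon^2\ge n^{-2c}$. The second uses $I/\varepsilon\le2\theta\le c\log n$. The third follows from $m\ge\delta\log n/(48I)$ and $h\ge\delta\log n/10$.

Partition the nodes into cliques $V_0,\dots,V_N$, each of size between $q$ and $2q$. Call $t\in[N]$ the *gap* between $V_{t-1}$ and $V_t$. For each dyadic set of gaps
$$K=\{a2^j+1,\dots,(a+1)2^j\}\subseteq[N],\qquad 0\le j<h,$$
join $V_{a2^j}$ to $V_{(a+1)2^j}$ by a matching, called the *bundle* of $K$. It has $\kappa$ edges if $j=0$ (a *short* bundle) and $m$ edges otherwise (a *long* bundle). Write $Z_K$ for the sum of its observations.

The graph is simple. Every cut splits a clique or contains a short bundle, so the graph is $\kappa$-edge-connected. The gaps form $M$ consecutive *blocks* of length $2^h$, and each bundle belongs to one block.

Informally, the short bundles are reliable, while a few long bundles at every scale have negative sums. Weights that see the noise can spend the capacity of the short bundles on those few. Fixed weights must divide it among all $h$ scales, and $\kappa/h$ per scale is too little.

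## 5 Concluding Remarks

We found the edge connectivity at which fixed Johnson and Kneser weights certify exact recovery, up to a constant factor. It exceeds what maximum likelihood needs by a factor of order $\log n$, and levels up to $n^{1-\delta}$ do not close the gap. We do not know the threshold for fixed weights at levels $n^{1-o(1)}$. Another natural question is whether weights that depend affinely on the observations remove the extra logarithm on every graph.

# Supplementary Material

## A Detailed Proofs

We use three results of Tropp (2012). For independent random symmetric matrices $M_e$ of dimension at most $n$, the probability that $\lambda_{\max}(\sum_eM_e)\ge t>0$ is at most:

- **(T1)** $e^{-\alpha t}\operatorname{Tr}\exp\big(\sum_e\log\mathbb Ee^{\alpha M_e}\big)$, for any $\alpha>0$;
- **(T2)** $n\exp\big(-t^2/(8\|\sum_eA_e^2\|)\big)$, if $\mathbb EM_e=0$ and $M_e^2\preceq A_e^2$ for deterministic symmetric $A_e$;
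- **(T3)** $n(e\mu/t)^{t/\rho}$, if $0\preceq M_e\preceq\rho\,\mathrm{Id}$ and $\|\sum_e\mathbb EM_e\|\le\mu\le t$.

### A.1 Proof of Theorem 1

We find in each block a deterministic vector on which $L_k(X)+B$ is negative with non-negligible probability.

**Test vectors.** Let $y_t$ equal $+1$ on $V_0\cup\dots\cup V_{t-1}$ and $-1$ elsewhere. Fix a block $\mathcal T$. For a unit vector $u$ supported on $\mathcal T$, put $v_u=\frac12\sum_tu_ty_t^{(k)}$. If $K_e$ is the set of gaps crossed by the edge $e$, then
$$v_u^\top L_k(X)v_u=\sum_eX_e\,\mathbb E_R\Big(\sum_{t\in K_e}u_t\prod_{i\in R}y_t(i)\Big)^2.\tag{5}$$
Only the bundles of $\mathcal T$ contribute. When $R$ avoids the cliques adjacent to the gaps of $\mathcal T$, the product does not depend on $t\in\mathcal T$. We therefore compare (5) with
$$\Phi(u)=\sum_eX_e\Big(\sum_{t\in K_e}u_t\Big)^2.$$
The set $R$ meets these cliques with probability at most $4kq2^h/(n-2)$. Each square lies in $[0,2^h]$, and the block has at most $2q2^h$ bundle edges. Hence, for every $X$,
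$$\big|v_u^\top L_k(X)v_u-\Phi(u)\big|\le\frac{8kq^22^{3h}}{n-2}=O(n^{-\delta/2})\le\frac\varepsilon2.\tag{6}$$

Let $\mathcal U$ be the Haar basis of $\mathbb R^{\mathcal T}$. For each dyadic $K\subseteq\mathcal T$ of size $2^i$, with $1\le i\le h$, it contains the vector of *scale* $i$ equal to $2^{-i/2}$ on one half of $K$ and $-2^{-i/2}$ on the other. It also contains the constant unit vector, to which we assign scale $h$. Invariance of the trace under a change of orthonormal basis gives
$$\sum_{u\in\mathcal U}v_u^\top Bv_u=\frac14\sum_{t\in\mathcal T}y_t^{(k)\top}By_t^{(k)}\le0.\tag{7}$$
For $u$ of scale $i$, direct substitution gives
$$\Phi(u)=\sum_{j=0}^{i-1}2^j\bar Z_j,\tag{8}$$
where $\bar Z_j$ is the average of $Z_K$ over the dyadic sets of size $2^j$ in the support of $u$.

**Reversing a bundle.** Call a long bundle *reversed* if $Z_K\le-0.9\varepsilon m$. The value $z=m-2\lfloor(m+1)p\rfloor$ is a mode of $Z_K$, so it has probability at least $1/(m+1)$. It lies in $[\varepsilon m-1,\varepsilon m+2]$, and hence $z\ge0.9\varepsilon m$ by (4). Moreover, $\mathbb P[Z_K=-z]=e^{-2\theta z}\,\mathbb P[Z_K=z]$. By (1), a long bundle is reversed with probability at least
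$$\frac{p^2e^{-2mI}}{m+1}\ge\frac{p^2n^{-\delta/12}}{m+1}=:\pi_1.$$

**Lowering one test value.** Let $u$ have scale $i\ge3$. With probability at least $\pi_1^6$, the six bundles with $j\in\{i-1,i-2\}$ in (8) are reversed. They then contribute at most $-0.675\,\varepsilon m2^i$.

The remainder of (8) is independent of this event. It is a nonnegative combination of observations whose coefficients sum to some $g\le\kappa+m2^{i-2}$. It is thus at least $-g$ and has mean $\varepsilon g$. By Markov's inequality, it is at most $1.5\varepsilon g$ with probability at least
$$1-\frac{1+\varepsilon}{1+1.5\varepsilon}\ge\frac\varepsilon5.$$
On both events, $\Phi(u)\le\varepsilon(1.5\kappa-0.3\,m2^i)$.

For $i=2$, the same bound follows by reversing the two long bundles in (8). For $i=1$, Markov's inequality alone gives $\Phi(u)\le1.5\varepsilon\kappa$. Combining these cases with (6), each $u\in\mathcal U$ satisfies
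$$v_u^\top L_k(X)v_u\le\tau_u:=\varepsilon\big(2\kappa-0.3\,m2^i\,\mathbf 1[i\ge2]\big)\tag{9}$$
with probability at least $\pi_0=\varepsilon\pi_1^6/5\ge n^{-\delta/2-25c-o(1)}$.

**Conclusion.** There are $2^{h-i}$ basis vectors of each scale $i<h$, and two of scale $h$. By (4),
$$\sum_{u\in\mathcal U}\tau_u=\varepsilon2^h(2\kappa-0.3\,mh)<0.$$
Together with (7), this gives a vector $u\in\mathcal U$ with $\tau_u+v_u^\top Bv_u<0$. Since $B$ is fixed, $u$ does not depend on the noise. Whenever (9) holds for this $u$, the matrix $L_k(X)+B$ is not positive semidefinite.

By (5), these events are independent across the $M=n^{1-\delta/5-o(1)}$ blocks. The probability that none occurs is at most $e^{-M\pi_0}\le\exp(-n^{1-\delta})$. ∎

### A.2 Proof of Proposition 2

Call a weighting $w$ *provable* if, on $\{\pm1\}^n$, the function $w(y)$ is a sum of squares of linear forms in $y^{(2)}$, each with coefficient sum zero. If $Q$ is the Gram matrix of these forms, then $Q-L_2(w)$ is admissible by (3). Provable weightings form a convex cone.

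Write $\partial_{ij}=(y_i-y_j)^2$. For any distinct nodes, here named $1,2,3,4$, checking the sign patterns gives
$$\begin{aligned}
\partial_{12}&=(y_1y_3-y_2y_3)^2,\\
2\partial_{12}+2\partial_{23}-\partial_{13}&=(2y_1y_3-y_1y_2-y_2y_3)^2,\\
\partial_{12}+\partial_{23}+\partial_{34}-\partial_{14}&=\tfrac12(2y_1y_3-y_1y_2-y_2y_3-y_1y_4+y_3y_4)^2.
\end{aligned}\tag{10}$$
Given distinct nodes $i_0,\dots,i_r$, use the third identity to replace three consecutive steps by one, until one or two steps remain. The first two identities then show that
$$2\sum_{s=1}^r\partial_{i_{s-1}i_s}-\partial_{i_0i_r}\tag{11}$$
is provable. Decompose the routing of $D$ into simple paths, sum (11) over them, and add the unused capacity. This shows that $G-D/(2\gamma)$ is provable. ∎

### A.3 Proof of Proposition 1

Let $Y$ be feasible at level 2, with Gram vectors $g_{\{i,j\}}$. Put $d(i,j)=\|g_{\{z,i\}}-g_{\{z,j\}}\|^2$, which does not depend on $z\notin\{i,j\}$. The objective equals $\sum_eX_ed(e)$. For provable $w$ we have $\sum_{i<j} w_{ij}d(i,j)=\langle Q,Y\rangle\ge0$. Thus the left sides of (10), and the expression (11), remain nonnegative with $d$ in place of $\partial$.

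**Cliques.** Let $\Delta_a$ be the largest value of $d$ within $V_a$. By (T2), except with probability $n^2e^{-\varepsilon^2q/512}\le1/n$, the centered noise Laplacian of every clique has least eigenvalue at least $-\varepsilon q/2$. The signed Laplacian of each clique is then at least $\varepsilon q/2$ on vectors of sum zero. Taking $z\notin V_a$ shows that $d$ is a squared Euclidean distance on $V_a$. So this clique contributes at least $\varepsilon q\Delta_a/4$ to the objective.

**Bundles.** Let $d_K$ be the value of $d$ on one chosen edge of the bundle of $K$, and suppose that this bundle joins $V_a$ to $V_{a'}$. By the third identity in (10), its other edges have values within $\Delta_a+\Delta_{a'}$ of $d_K$. Applying (11) to a path through the chosen short edges gives
$$d_K\le2\sum_{t\in K}d_{\{t\}}+2\sum_{a\le r\le a'}\Delta_r.$$
Each clique lies between the ends, inclusive, of at most $2h$ long bundles. With $Z^-=\max(-Z,0)$, we obtain
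$$\sum_eX_ed(e)\ge\sum_t\Big(Z_{\{t\}}-2\sum_{K\ni t,\ K\text{ long}}Z_K^-\Big)d_{\{t\}}+\Big(\frac{\varepsilon q}4-2\kappa-6mh\Big)\sum_a\Delta_a.\tag{12}$$
The last coefficient is positive for large $n$, by (4) and $\varepsilon q\ge n^{\delta/10-c}$.

Since $\mathbb Ee^{-\theta X_e}=e^{-I/2}$, we have $\mathbb Ee^{\theta Z_K^-}\le2$. Jensen's inequality also gives $\mathbb Ee^{-\theta Z_{\{t\}}/2}\le e^{-\kappa I/4}$. Hence some coefficient of the first sum in (12) is nonpositive with probability at most $N2^he^{-\kappa I/4}\le1/n$.

Otherwise the objective is positive unless every $d_{\{t\}}$ and every $\Delta_a$ vanishes. In that case $d\equiv0$ by (11), so $Y=\mathbf 1\mathbf 1^\top$. ∎

### A.4 Proof of Proposition 3

Set $f^z_z=\sum_iD_{zi}v_{zi}/\sum_iD_{zi}$. For each triple of nodes, define
$$\mathcal E_{\{z,i,j\}}=D_{ij}(v_{zi}-v_{zj})^2+D_{zi}(v_{zj}-v_{ij})^2+D_{zj}(v_{zi}-v_{ij})^2.$$
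In $\sum_zD(f^z)$, the pairs avoiding $z$ contribute $\sum\mathcal E_{\{z,i,j\}}=(n-2)v^\top L_2(D)v$, where the sum is over triples. By the formula for a weighted variance, the pairs containing $z$ contribute
$$\sum_z\sum_{i<j}\frac{D_{zi}D_{zj}}{\sum_lD_{zl}}(v_{zi}-v_{zj})^2.$$
Consider a nonzero term, and write $\alpha=D_{zi}$, $\beta=D_{zj}$, $\gamma=D_{ij}$. Its coefficient is at most $\frac{\alpha\beta}{\alpha+\beta}$. By Cauchy–Schwarz,
$$\mathcal E_{\{z,i,j\}}\ge\Big(\gamma+\frac{\alpha\beta}{\alpha+\beta}\Big)(v_{zi}-v_{zj})^2.$$
The term is therefore at most $\frac{\alpha\beta}{\alpha\beta+\beta\gamma+\gamma\alpha}\mathcal E_{\{z,i,j\}}$. The three terms of a triple sum to at most $\mathcal E_{\{z,i,j\}}$. ∎

### A.5 Proof of Theorem 3

We first prove a bound for grouped sums. Its logarithmic term shrinks with the group size, which lets us avoid factors of $\log\log n$.

**Lemma 1.** Let $D$ be nonnegative and connected, and let $\xi$ be as in part (a). Let $z_e$ be linear forms with $\sum_ez_e(f)^2\le\sigma D(f)$ and $z_e(f)^2\le\rho D(f)$ for all $f$ and $e$. Let $\mathcal A$ be a family of disjoint edge sets, each of size at most $r$. With probability at least $1-n^{-10}$, for all $f$,
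$$\sum_{A\in\mathcal A}\Big(\sum_{e\in A}\xi_ez_e(f)\Big)^2\le(5\sigma+88r\rho\log n)\,D(f).$$

*Proof.* Write $z_e(f)=\langle a_e,L_1(D)^{1/2}f\rangle$ with $a_e\perp\mathbf 1$. Then $\|a_e\|^2\le\rho$ and $\sum_ea_ea_e^\top\preceq\sigma\,\mathrm{Id}$. For $A\in\mathcal A$, put $\zeta_A=\sum_{e\in A}\xi_ea_e$ and $\Sigma_A=\sum_{e\in A}a_ea_e^\top$. We must bound $\|\sum_A\zeta_A\zeta_A^\top\|$.

Hoeffding's lemma gives $\mathbb Ee^{\langle\zeta_A,x\rangle}\le e^{x^\top\Sigma_Ax/2}$. Integrating the resulting tail bound gives $\mathbb E\langle\zeta_A,x\rangle^4\le16(x^\top\Sigma_Ax)^2$. Let $\alpha=1/(8r\rho)$, so that $4\alpha\operatorname{Tr}\Sigma_A\le1/2$. For an independent standard Gaussian vector $g$,
$$\mathbb Ee^{2\alpha\|\zeta_A\|^2}=\mathbb Ee^{2\sqrt\alpha\langle\zeta_A,g\rangle}\le\det(\mathrm{Id}-4\alpha\Sigma_A)^{-1/2}\le\sqrt2.$$
Now $e^{\alpha\zeta\zeta^\top}\preceq\mathrm{Id}+\alpha e^{\alpha\|\zeta\|^2}\zeta\zeta^\top$. By Cauchy–Schwarz,
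$$\mathbb Ee^{\alpha\zeta_A\zeta_A^\top}\preceq\mathrm{Id}+5\alpha\Sigma_A.$$
The logarithm is operator monotone and the $\zeta_A$ are independent. So (T1) bounds the probability that the norm exceeds $t$ by $ne^{-\alpha(t-5\sigma)}$. ∎

We turn to the theorem. Reducing a graph to a path with a dyadic hierarchy is an idea used by Herbster et al. (2008). The determinant count below follows Cohen et al. (2016) and plays the role of the resistance decomposition of Alev et al. (2018).

**Reduction to a path.** A $\kappa$-edge-connected graph has $\lfloor\kappa/2\rfloor\ge\kappa/3$ edge-disjoint spanning trees (Nash-Williams, 1961). Listing the nodes of one tree in depth-first order gives a spanning path $P$ that is routable in the tree with congestion 2.

For each such $P$ we construct a connected weighting $D_P$. It can be routed through $G$ and $P$ together, with load at most 1 on $G$ and at most $15\kappa$ on $P$. The average $D$ of the $D_P$ then has congestion at most $1+15\kappa\cdot2\cdot3/\kappa=91$. We prove (a) and (b) for each $D_P$, take a union bound over the at most $n$ paths, and average.

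Number the nodes $0,\dots,n-1$ along $P$, and orient the edges of $G$ arbitrarily. Let $\ell=\lceil\log_2n\rceil$, and let $b=2^{\bar s}$ be the largest power of two not exceeding $\kappa/\ell$.

**One round.** We process the edges in rounds. Let $F$ be the set of edges that remain. Sort $F$ by tail. For $0\le s\le\bar s$, cut this list into consecutive *groups of depth $s$*, each with $b2^{-s}$ edges except possibly the last. The *anchor* of a group is its least tail, and its *span* is the subpath between its least and greatest tails. Do the same with heads. Groups with the same round, side and depth have edge-disjoint spans.

Let $\nu\le2\lceil|F|/b\rceil$ be the number of distinct anchors of depth 0. Let $\Pi$ be the path through them in increasing order, with weight $b$ on each step. For each $e\in F$, put a unit edge joining its two depth-0 anchors into a multigraph $H$. Loops have effective resistance zero. While some edge of $H$ has effective resistance above $8/b$ in $\Pi+H$, delete it from $H$ and postpone it to the next round. The other edges are *settled* in this round.

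If $|F|\le b$ or $\nu=1$, nothing is postponed. Otherwise, consider the weighted number of spanning trees of $\Pi+H$ on the anchors. It is always at least $b^{\nu-1}$. By the matrix-tree theorem and the AM–GM inequality, it starts at no more than
$$\Big(2b+\frac{2|F|}{\nu-1}\Big)^{\nu-1}\le(2b)^{\nu-1}e^{|F|/b}.$$
Deleting a unit edge of resistance $R$ multiplies it by $1-R$, which here is at most $e^{-8/b}$. The number of postponed edges is therefore at most
$$\frac b8\Big(\nu-1+\frac{|F|}b\Big)\le\frac{3|F|+b}8\le\frac{|F|}2.$$
Hence the number of rounds is $J\le2\ell$.

**The weighting.** A group $A$ of depth $s\ge1$ lies in a parent group of depth $s-1$. Its *link* joins their two anchors. Let $\Gamma_s$ be the multigraph of all links of depth $s$, over all rounds and both sides. Let $\Gamma_*$ join the endpoints of each dyadic subpath $[a2^i,(a+1)2^i]$ of $P$. With $\Pi_j,H_j$ denoting the final graphs of round $j$, set
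$$D_P=\sum_{j=1}^J(\Pi_j+H_j)+\sum_{s=1}^{\bar s}\frac b{s^2}\Gamma_s+b\,\Gamma_*.$$
Route each edge of $H_j$ through the corresponding edge of $G$, moving along $P$ between endpoints and anchors. Each edge is settled once, so the load is at most 1 on $G$ and $2Jb$ on $P$. Route everything else along $P$. A parent has at most one nontrivial link to its children, so $\Gamma_s$ has load at most $2J$. The total load on $P$ is at most
$$2Jb+Jb+4Jb+\ell b\le15\kappa.$$
The term $\Gamma_*$ makes $D_P$ connected.

**Deterministic estimates.** By homogeneity, consider $f$ with $D_P(f)=1$. Let $x_e^s$ be the value of $f$ at the depth-$s$ tail anchor of $e$ minus its value at the depth-$s$ head anchor, in the round that settles $e$. Then $x_e:=x_e^{\bar s}$ is the difference of $f$ across $e$. Put $x^s=x$ for $s>\bar s$.

The resistance bound and the terms $H_j$ give
$$(x_e^0)^2\le8/b,\qquad\|x^0\|_2\le1.\tag{13}$$
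For a group $A$ of depth $s$, let $g_A$ be the increment of $f$ along its link. Then $\sum_Ag_A^2=\Gamma_s(f)\le s^2/b$. Also $x_e^s-x_e^{s-1}=g_A-g_{A'}$, where $A$ and $A'$ are the tail and head groups of $e$. Therefore
$$|x_e^s-x_e^{s-1}|^2\le2s^2/b,\qquad\|x^s-x^{s-1}\|_2^2\le2s^22^{-s}.$$
Summing over depths,
$$(x_e^s)^2\le\frac{C(s+1)^4}b,\qquad\|x^s\|_2\le C,\qquad\|x-x^s\|_2\le\sum_{t>s}\sqrt2\,t\,2^{-t/2}.\tag{14}$$
Finally, every subpath of $P$ splits into dyadic subpaths, with at most two of each of $\ell$ lengths. So for any nodes $i,j$,
$$(f_i-f_j)^2\le2\ell\,\Gamma_*(f)\le2\ell/b.\tag{15}$$

**Proof of (b).** Choose $s$, depending only on $\eta$, so that $\|x-x^s\|_2^2\le\eta/4$. Then
$$G_p(f)\le2\sum_{e\in G_p}(x_e^s)^2+\eta/2.$$
Represent the forms $x_e^s$ by vectors $a_e$ as in Lemma 1. Apply (T3) to $\mathbf 1[e\in G_p]\,a_ea_e^\top$, with $\rho=C(s+1)^4/b$, $\mu=Cp$ and $t=\eta/4$. For $p$ small in terms of $\eta$ we have $e\mu/t\le\sqrt p$. Since $b\ge\kappa/(2\ell)$, the failure probability is at most $np^{c_\eta\kappa/\log n}$.

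**Proof of (a).** Let $s_0=\min(\bar s,\lceil3\log_2\ell\rceil)$, and write
$$\xi(f)=\sum_e\xi_e(x_e^0)^2+\sum_{s=1}^{s_0}\sum_e\xi_e\big[(x_e^s)^2-(x_e^{s-1})^2\big]+\sum_e\xi_e\big[x_e^2-(x_e^{s_0})^2\big].\tag{16}$$
We bound each of the three parts by $C\sqrt{\log n/b}$, simultaneously for all $f$ with $D_P(f)=1$.

*First part.* By (13), the vectors $a_e$ representing $x_e^0$ satisfy $\sum_e(a_ea_e^\top)^2\preceq(8/b)\,\mathrm{Id}$. Applying (T2) to both signs gives the bound with probability at least $1-n^{-10}$.

*Second part.* Put $z_e=x_e^s+x_e^{s-1}$. The term of depth $s$ equals
$$\sum_A\pm g_A\sum_{e\in A}\xi_ez_e,$$
where each group is restricted to the edges settled in its round. The restricted tail groups are disjoint, and so are the restricted head groups. By (14), Lemma 1 applies to each family with $\sigma=C$, $\rho=Cs^4/b$ and $r=b2^{-s}$. By Cauchy–Schwarz, the term has absolute value at most
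$$\frac{Cs}{\sqrt b}\Big(1+s^22^{-s/2}\sqrt{\log n}\Big).$$
The sum over $s\le s_0$ is at most $C(s_0^2+\sqrt{\log n})/\sqrt b$, and $s_0^2\le C\sqrt{\log n}$.

*Third part.* This part vanishes if $s_0=\bar s$, so assume $2^{s_0}\ge\ell^3$. For each endpoint of each edge, split the subpath between the endpoint and its depth-$s_0$ anchor into dyadic pieces. Classify the pieces by side, by length, and by whether they are the first or second of that length. There are at most $4\ell$ classes.

For a class and a dyadic subpath $K$, let $A_K$ be the set of edges whose piece in that class is $K$. Within a class these sets are disjoint. In each round and side, $K$ lies in at most one span of depth $s_0$, so
$$|A_K|\le Jb2^{-s_0}\le2b/\ell^2.$$
Put $z_e=x_e+x_e^{s_0}$. By (14) and (15), Lemma 1 applies with $\sigma=C$ and $\rho=8\ell/b$. For each class it gives $\sum_K(\sum_{e\in A_K}\xi_ez_e)^2\le C$.

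The third part is the sum, over classes and $K$, of $\pm\sum_{e\in A_K}\xi_ez_e$ times the increment of $f$ along $K$. Each $K$ occurs in at most four classes. By Cauchy–Schwarz, the absolute value is at most
$$\sqrt{4\Gamma_*(f)}\cdot\sqrt{4C\ell}\le C\sqrt{\ell/b}.$$

We used at most $7\ell$ events for each path, each failing with probability at most $n^{-10}$. Since $\sqrt{\log n/b}\le C\log n/\sqrt\kappa$, part (a) follows. ∎

### A.6 Proof of Theorem 2

Take $D$ from Theorem 3, and put $\xi_e=X_e-\varepsilon$ for $e\in E$. Let $\xi^{-z}$ be $\xi$ with the edges at node $z$ removed. We claim that, with probability at least $1-n^{-2}$,
$$\xi^{-z}(f)\ge-\frac\varepsilon{400}D(f)\qquad\text{for all }z\text{ and }f.\tag{17}$$
Let $\eta=1/1600$ and $p_0=\min(c_\eta,1/4)$.

If $p\le p_0$, then $\varepsilon\ge1/2$ and $\xi^{-z}(f)\ge-2G_p(f)$, where $G_p$ is the set of corrupted edges. Part (b) gives (17) except with probability $n^2\exp(-c_\eta\kappa I/\log n)$. This is at most $n^{-2}$ when the constant in the theorem is large enough.

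If $p>p_0$, then $I\le C\varepsilon^2$. For a large enough constant in the theorem, the factor in part (a) is at most $\varepsilon/400$. Apply part (a) to each $\xi^{-z}$ and take a union bound.

Given (17), Proposition 3 yields, for every $v$,
$$v^\top L_2(\xi)v=\frac1{n-2}\sum_z\xi^{-z}(f^z)\ge-\frac\varepsilon{200}\,v^\top L_2(D)v.$$
By Proposition 2, the matrix $B=\varepsilon\big(Q+\frac1{182}L_2(D)-L_2(G)\big)$ is admissible for some $Q\succeq0$. It is fixed, and
$$L_2(X)+B=L_2(\xi)+\frac\varepsilon{182}L_2(D)+\varepsilon Q\succeq\varepsilon\Big(\frac1{182}-\frac1{200}\Big)L_2(D).$$
If $v^\top L_2(D)v=0$, Proposition 3 shows that every $f^z$ is constant, so $v$ is constant. Hence $B$ certifies $X$. ∎

## B Further Discussion on Theorems 2 and 3

**The logarithm in Theorem 3(a) is optimal.** Suppose that $C\log n$ could be replaced by $o(\log n)$. Take the graph of Theorem 1 with $p=1/4$ and $\kappa=\lfloor c\log^2n/I\rfloor$. Since $D$ is routable with congestion 91, the matrix $B=\varepsilon L_1(D/91-G)$ is nonpositive on $\{\pm1\}^n$. The improved estimate would make
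$$L_1(X)+B=L_1(\xi)+\varepsilon L_1(D)/91$$
positive semidefinite with high probability. This contradicts Theorem 1 at $k=1$.

**Weyl's inequality cannot give Theorem 2.** BKH use the bound $\lambda_2(\Lambda)\ge\lambda_2(\mathbb E\Lambda)+\lambda_1(\Lambda-\mathbb E\Lambda)$, with eigenvalues in increasing order. Fix $p$, and join two cliques of size $n/2$ by a perfect matching. This graph has edge connectivity $n/2$.

Let $y$ separate the cliques. For any fixed admissible $B$, testing on the span of $\mathbf 1$ and $y^{(2)}$ gives $\lambda_2(\mathbb E\Lambda)\le C/n$. A diagonal entry of $\Lambda-\mathbb E\Lambda$ is a sum of about $n$ independent centered observations, divided by $n-2$. By the central limit theorem, the Weyl bound is negative with probability at least $1/2-o(1)$. Theorem 2 avoids this loss by comparing the noise with the whole matrix $L_2(D)$.
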